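\documentclass[12pt]{amsproc}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools}
\usepackage{amssymb}

\newcommand{\mL}{\mathcal{L}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pb}{\bar{p}_{-i}^{\,l}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[Proportional Allocation for Unicast Service]{A Short Equilibrium Analysis of the Generalized Proportional Allocation Mechanism for Unicast Service}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This report gives a short proof of the full implementation theorem of Sinha and Anastasopoulos for unicast rate allocation, in its weak and strong budget balance versions. The mechanisms are unchanged. Valuations are twice continuously differentiable, strictly increasing and strictly concave, utilities are quasi-linear, and each link has at least two users. We show that every Nash equilibrium is optimal and individually rational. We also show that equilibria exist when the tax parameter is below an explicit bound depending on the instance, provided that at the optimum each link carries two positive rates and the valuations have negative second derivatives. The original proof uses both conditions, the second implicitly, and an example shows that strict concavity cannot replace it. One completed square and a linear bound on unused capacity take the place of the original derivative, Hessian and eigenvalue computations.
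\end{abstract}

\maketitle

\section{Centralised Problem} \label{secCP}

We work in the model of Sinha and Anastasopoulos \cite{SA}. Each agent $i\in\mN=\{1,\dots,N\}$ sends data at a rate $x_i\in\R_+$ over a fixed non-empty set of links $\mL_i$, and values this rate at $v_i(x_i)$. Let $\mL=\cup_i\mL_i$ be the finite set of links, $\mN^l$ the set of agents using link $l$, and $N^l=|\mN^l|$. Link $l$ has capacity $c^l>0$. A unit of agent $i$'s rate uses $\alpha_i^l>0$ of this capacity if $l\in\mL_i$, and we put $\alpha_i^l=0$ otherwise. The \emph{slack} of link $l$ is
\[
\sigma^l(x)=c^l-\sum_{j\in\mN}\alpha_j^lx_j ,
\]
and the centralised problem is
\begin{equation}\label{CP}
\max_{x\in\R_+^N}\ \sum_{i\in\mN}v_i(x_i)\qquad\text{s.t.}\qquad \sigma^l(x)\ge0\quad\forall\ l\in\mL. \tag{CP}
\end{equation}
The feasible set is compact. We fix $M$ so that it lies in $[0,M]^N$.

\subsection{Assumptions} We keep the numbering of \cite{SA}.
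\begin{enumerate}
\item[(A1)] Each $v_i:\R_+\to\R$ is strictly increasing, strictly concave and twice continuously differentiable. Thus \eqref{CP} has a unique solution $x^\star$.
\item[(A2)] Each $v_i'(0)$ is finite.
\item[(A3)] $N^l\ge2$ for every link $l$.
\item[(A4)] Every link is used by at least two agents $j$ with $x_j^\star>0$.
\end{enumerate}
The existence proof in \cite[Lemma 3.7]{SA} takes strict concavity to mean that second derivatives are negative. We list this separately, since we need it only for existence and only at the optimum.
\begin{enumerate}
\item[(A1$'$)] $v_i''(x_i^\star)<0$ for every agent $i$.
\end{enumerate}
Without (A1$'$) the existence claim is false (Proposition \ref{propex}).

\subsection{Necessary and Sufficient Optimality conditions}
Given link prices $\lambda\in\R_+^{\mL}$, define agent $i$'s route price and surplus by
\[
\pi_i=\sum_{l\in\mL_i}\alpha_i^l\lambda_l,\qquad g_i(z)=v_i(z)-\pi_iz .
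\]
A feasible $x$ equals $x^\star$ if and only if some $\lambda\in\R_+^{\mL}$ satisfies complementary slackness and stationarity:
\begin{gather}
\lambda_l\,\sigma^l(x)=0\quad\forall\ l\in\mL, \label{CS}\tag{CS}\\
x_i\text{ maximises }g_i\text{ on }\R_+\quad\forall\ i\in\mN. \label{ST}\tag{ST}
\end{gather}
This is the KKT theorem for concave programs \cite[Sections 5.2.3 and 5.5]{BV}. It applies because small positive rates are strictly feasible. We call such a $\lambda$ a \emph{multiplier vector}.

\section{Two Formulations of the Centralised Problem}

Agent $i$ is charged a tax $t_i\in\R$.
\begin{enumerate}
\item[(A5)] The utility of agent $i$ is $v_i(x_i)-t_i$.
\end{enumerate}
An outcome is \emph{individually rational} for agent $i$ if this utility is at least $v_i(0)$.

In the first formulation the taxes go to a seller with no costs. Individual rationality for the seller is then \emph{weak budget balance}, $\sum_it_i\ge0$. In the second there is no seller, and \emph{strong budget balance}, $\sum_it_i=0$, is required. Taxes cancel from total welfare in both, so the target allocation is $x^\star$. Throughout, NE means Nash equilibrium in pure strategies.

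\section{The Mechanism with Weak Budget Balance} \label{secmech}

\subsection{Mechanism}
We recall the mechanism of \cite[Section 3.2]{SA}. Agent $i$ announces a demand $y_i\ge0$ and quotes a price $p_i^l\ge0$ for each $l\in\mL_i$. A profile of messages is written $(y,P)$. Let $S^l(y)=\{j\in\mN^l: y_j>0\}$. The allocation is $x=ry$, where $r=0$ if $y=0$, and otherwise
\begin{equation}\label{EQr}
r=\min_{l\in\mL}r^l,\qquad
r^l=\begin{cases}
c^l\big/\sum_j\alpha_j^ly_j, & \text{if } |S^l(y)|\ge2,\\[2pt]
c^l\big/\big(\alpha_j^l(y_j+1)\big), & \text{if } S^l(y)=\{j\},\\[2pt]
+\infty, & \text{if } S^l(y)=\emptyset.
\end{cases}
\end{equation}
(In \cite{SA} the middle entry is written as $\frac{c^l}{\alpha_j^ly_j}-\frac{c^l}{\alpha_j^ly_j(y_j+1)}$.) In all three cases $r\sum_j\alpha_j^ly_j\le c^l$, so the allocation is always feasible.

Let $\pb$ be the average quote on link $l$ of the agents in $\mN^l\setminus\{i\}$. For a parameter $\eta>0$, the tax is
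\begin{equation}\label{EQt}
t_i=\sum_{l\in\mL_i}\Big[x_i\alpha_i^l\pb+(p_i^l-\pb)^2+\eta\,\pb\,(p_i^l-\pb)\,\sigma^l(x)\Big].
\end{equation}
The game with utilities $\hat u_i=v_i(x_i)-t_i$ is denoted by $\mG$.

\subsection{Results}
The following is \cite[Theorem 3.1]{SA}, together with the existence statement \cite[Lemma 3.7]{SA}.

\begin{theorem}[Full Implementation]\label{thmain}
Assume \textup{(A1)--(A3)} and \textup{(A5)}.
\begin{enumerate}
\item[(a)] For every $\eta>0$, every NE of $\mG$ has allocation $x^\star$ and is individually rational for all agents and for the seller.
\item[(b)] If \textup{(A4)} and \textup{(A1$'$)} also hold, then $\mG$ has a NE whenever $0<\eta\le\eta_0$. Here $\eta_0>0$ depends on the network and the valuations, and is given by \eqref{EQeta}.
\end{enumerate}
\end{theorem}

We prove \eqref{CS} and \eqref{ST} at equilibrium, and then existence. The starting point is to complete the square in \eqref{EQt}:
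\begin{equation}\label{EQu}
\begin{split}
\hat u_i={}&v_i(x_i)-x_i\sum_{l\in\mL_i}\alpha_i^l\pb\\
&-\sum_{l\in\mL_i}\Big(p_i^l-\big(1-\tfrac{\eta}{2}\sigma^l(x)\big)\pb\Big)^2
+\frac{\eta^2}{4}\sum_{l\in\mL_i}\big(\pb\,\sigma^l(x)\big)^2 .
\end{split}
\end{equation}
The quote $p_i^l$ appears in just one of the subtracted squares, and nowhere else in $\hat u_i$.

\begin{lemma}[Complementary Slackness]\label{lemCS}
At any NE, all agents on a link $l$ quote the same price $\lambda_l$, and \eqref{CS} holds.
\end{lemma}
\begin{proof}
Let $\lambda_l=p_i^l$ be the highest quote on $l$. If it is zero, we are done. Otherwise agent $i$ can move it in either direction, so the square containing it in \eqref{EQu} vanishes. Hence
\[
\lambda_l=\big(1-\tfrac{\eta}{2}\sigma^l(x)\big)\pb\le\pb\le\lambda_l .
\]
Both inequalities are equalities. The second then says that all quotes equal $\lambda_l$, and the first that $\sigma^l(x)=0$.
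\end{proof}

\begin{lemma}[Stationarity]\label{lemST}
At any NE, the allocation and the common prices $\lambda$ satisfy \eqref{ST}.
\end{lemma}
\begin{proof}
Let $\phi(w)$ be the rate of agent $i$ if he changes only his demand, to $w$. By \eqref{EQt} and Lemma \ref{lemCS}, his utility is then $g_i(\phi(w))$. We have $\phi(0)=0$. For $w>0$, \eqref{EQr} expresses $\phi(w)$ as the minimum of a fixed, finite, non-empty family of functions
\[
\frac{c^lw}{\alpha_i^lw+\beta^l},\qquad\beta^l>0 .
\]
Indeed, on his route $\beta^l$ is $\sum_{j\ne i}\alpha_j^ly_j$ if that sum is positive, and $\alpha_i^l$ if it is not. Off his route $r^l$ does not depend on $w$, and we take $\beta^l=c^l/r^l$, omitting links with $r^l=+\infty$.

Thus $\phi$ is continuous and strictly increasing on $\R_+$, and its range is an interval $[0,X)$ with $x_i<X\le\infty$. At a NE, $x_i$ maximises $g_i$ on this interval. Since $g_i$ is concave, $x_i$ maximises it on $\R_+$.
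\end{proof}

For existence we must control the last term of \eqref{EQu}, which rewards an agent for creating slack on a priced link. We show that a deviation changing his own rate by $\delta$ creates slack $O(|\delta|)$. The reward is therefore $O(\eta^2\delta^2)$, while the lost surplus is at least a constant times $\delta^2$.

To fix the constants, let $a$ be the largest coefficient $\alpha_j^l$, let $m$ be the smallest positive product $\alpha_j^lx_j^\star$, and let $B=\sum_iv_i'(x_i^\star)x_i^\star>0$. By \eqref{ST} and \eqref{CS}, every multiplier vector has $B=\sum_i\pi_ix_i^\star=\sum_l\lambda_lc^l$. Under (A1$'$) there is $\kappa>0$ such that, for all $i$,
\begin{equation}\label{EQkappa}
v_i(x_i^\star)+v_i'(x_i^\star)\delta-v_i(x_i^\star+\delta)\ge\kappa\delta^2\qquad\text{whenever } x_i^\star+\delta\in[0,M].
\end{equation}
This follows by compactness: the left side divided by $\delta^2$ is continuous and positive for $\delta\ne0$, and tends to $-v_i''(x_i^\star)/2>0$ as $\delta\to0$. Set
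\begin{equation}\label{EQeta}
\eta_0=\frac{m\sqrt\kappa}{aB}.
\end{equation}

\begin{lemma}[Existence]\label{lemexis}
Assume also \textup{(A4)}, \textup{(A1$'$)} and $0<\eta\le\eta_0$. For any $k>0$ and any multiplier vector $\lambda$, the demands $y=kx^\star$ and quotes $p_i^l=\lambda_l$ form a NE.
\end{lemma}
\begin{proof}
If every link has at least two positive demands, then \eqref{EQr} selects the largest feasible multiple of the demand vector, and some link has zero slack. By (A4) this applies to $kx^\star$. As valuations are strictly increasing, the resulting allocation is $x^\star$, and agent $i$ has utility $g_i(x_i^\star)$.

Let agent $i$ deviate to any message, with demand $y_i'$ and resulting allocation $x'$. Write $x_i'=x_i^\star+\delta$. The other rates are $x_j'=\gamma x_j^\star$ for a common $\gamma\ge0$, so on every link
\begin{equation}\label{EQslack}
\sigma^l(x')=\sigma^l(x^\star)+(1-\gamma)b^l-\alpha_i^l\delta,\qquad\text{where } b^l=\sum_{j\ne i}\alpha_j^lx_j^\star .
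\end{equation}
By (A4), $m\le b^l\le c^l$. We claim that
\begin{equation}\label{EQgamma}
1-\gamma\le a|\delta|/m .
\end{equation}
If $y_i'=0<x_i^\star$, then $a|\delta|=ax_i^\star\ge m$ and \eqref{EQgamma} is immediate. Otherwise every link keeps two positive demands, so $\sigma^q(x')=0$ for some link $q$. Then \eqref{EQslack} gives $(1-\gamma)b^q\le a|\delta|$, and \eqref{EQgamma} follows.

Multiplying \eqref{EQslack} by $\lambda_l$ and using \eqref{CS} and \eqref{EQgamma}, we get
\[
0\le\lambda_l\sigma^l(x')\le\lambda_l\,(b^l+m)\,\frac{a|\delta|}{m}\le2\lambda_lc^l\,\frac{a|\delta|}{m}.
\]
Since $\sum_l(\lambda_lc^l)^2\le B^2$, the last term of \eqref{EQu} is at most $(\eta aB/m)^2\delta^2\le\kappa\delta^2$. Dropping the subtracted squares, and then using \eqref{EQkappa} and \eqref{ST}, we bound the utility after the deviation by
\[
g_i(x_i^\star+\delta)+\kappa\delta^2\le g_i(x_i^\star)+g_i'(x_i^\star)\delta\le g_i(x_i^\star). \qedhere
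\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}]
At any NE the allocation is feasible and satisfies \eqref{CS} and \eqref{ST}, by Lemmas \ref{lemCS} and \ref{lemST}. Hence it is $x^\star$. The taxes are $t_i=\pi_ix_i^\star\ge0$, so the seller's revenue is non-negative. Agent $i$ has utility $g_i(x_i^\star)\ge g_i(0)=v_i(0)$. This proves (a), and Lemma \ref{lemexis} proves (b).
\end{proof}

\section{The Mechanism with Strong Budget Balance}

\subsection{Mechanism}
In the second mechanism of \cite{SA}, agent $i$ also announces a number $\rho_i\ge0$. Let $\bar\rho_{-i}$ be the average of $\rho_j$ over $j\ne i$. The allocation is still given by \eqref{EQr}. With $t_i$ as in \eqref{EQt} and a parameter $\zeta>0$, the tax is
\[
t_i^0=t_i+\zeta(\rho_i-r)^2-R_i,\qquad
R_i=\bar\rho_{-i}\sum_{l\in\mL_i}\frac{\pb}{N^l-1}\sum_{j\ne i}\alpha_j^ly_j\ \ge0 .
\]
Call the resulting game $\mG_0$. (The value of $r$ at $y=0$ is left open in \cite{SA}. Any non-negative number would serve in place of our choice $0$.)

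\subsection{Results}
The second theorem \cite[Theorem 4.1]{SA} reduces to the first, and $\zeta$ need not be small.

\begin{theorem}[Full Implementation]\label{thmain2}
Assume \textup{(A1)--(A3)} and \textup{(A5)}, and let $\eta,\zeta>0$. Every NE of $\mG_0$ has allocation $x^\star$, is individually rational for all agents, and satisfies strong budget balance. If \textup{(A4)} and \textup{(A1$'$)} also hold and $\eta\le\eta_0$, then $\mG_0$ has a NE.
\end{theorem}
\begin{proof}
Agent $i$ cannot affect $R_i$. Whatever demand and quotes he chooses, his unique best $\rho_i$ is the resulting value of $r$, which makes the new penalty zero. So $(y,P,\rho)$ is a NE of $\mG_0$ if and only if $(y,P)$ is a NE of $\mG$ and $\rho_i=r$ for all $i$. As $R_i\ge0$, Theorem \ref{thmain} gives everything except budget balance. At a NE we have $\bar\rho_{-i}y_j=x_j$ and $\pb=\lambda_l$, so
\[
\sum_iR_i=\sum_{l\in\mL}\frac{\lambda_l}{N^l-1}\sum_{i\in\mN^l}\ \sum_{j\in\mN^l\setminus\{i\}}\alpha_j^lx_j
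=\sum_{l\in\mL}\lambda_l\sum_{j\in\mN^l}\alpha_j^lx_j=\sum_it_i .
\]
Hence $\sum_it_i^0=0$.
\end{proof}

\section{Discussion}

\subsection*{Relevant Literature}
The mechanisms, the two theorems and the plan of matching equilibria with KKT points are due to Sinha and Anastasopoulos \cite{SA}. Their allocation rule extends the single-link proportional rule used by Maheswaran and Ba\c{s}ar \cite{MB} and by Yang and Hajek \cite{YH}. We also take from \cite{SA} the observations that an agent's rate increases with his demand, proved there by cases with one-sided derivatives, and that he cannot influence his rebate $R_i$. The budget balance computation is theirs too. For a similar tax, Kakhbod and Teneketzis \cite{KT} obtain equal prices and complementary slackness together from the first-order condition in the quotes. Lemma \ref{lemCS} combines that idea with the choice of a high bidder made in \cite[Lemma 3.3]{SA}.

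The main simplification is in the existence proof. The argument of \cite{SA} classifies the local extrema of a piecewise smooth utility, computes its Hessian, examines the characteristic polynomial of a model matrix, and then passes from local to global maxima. It is repeated with a larger matrix for $\mG_0$. Here, completing the square removes the price variables, much as a Schur complement would in the Hessian, but for all deviations at once. What remains is the linear estimate \eqref{EQgamma}. This estimate also covers the deviation to zero demand, where $r$ can jump. The allocation rule is never differentiated.

The multicast counterpart \cite{SAmulti} is organised around the same chain of lemmas as \cite{SA}, again with small tax parameters. Other later work changes the game. In \cite{SAgen} the allocation rule is modified and the last term of \eqref{EQt} is replaced by the non-negative term $\eta\,\pb\,p_i^l\,\sigma^l(x)^2$, so creating slack earns no reward. Heydaribeni and Anastasopoulos \cite{HA} use additional messages to make an agent's scaling factor independent of his own message. These two results therefore do not give Theorem \ref{thmain} for $\mG$.

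\subsection*{The hypotheses for existence}
In Theorem \ref{thmain}(b), neither (A1$'$) nor the dependence of $\eta_0$ on the valuations can be removed.

\begin{proposition}\label{propex}
There is a network with two links and four agents on which:
\begin{enumerate}
\item[(a)] for some valuations satisfying \textup{(A1)--(A4)}, the game $\mG$ has no NE for any $\eta>0$;
\item[(b)] for each $\eta>0$, there are valuations satisfying \textup{(A1)--(A4)} and \textup{(A1$'$)} for which $\mG$ has no NE.
\end{enumerate}
\end{proposition}
\begin{proof}
Agents $1,2$ use the first link and agents $3,4$ the second, with coefficients $1$ and capacities $2$. All have the same valuation $v$, which satisfies (A1), (A2) and $v'(1)=1$. Then $x^\star=(1,1,1,1)$. By Theorem \ref{thmain}(a) and Lemmas \ref{lemCS} and \ref{lemST}, at a NE all demands equal some $k>0$ and all quotes equal $1$.

For small $\epsilon>0$, let agent $1$ demand $k(1-\epsilon)$ and quote $1-\eta\epsilon/2$. The second link keeps $r=1/k$, so his rate is $1-\epsilon$ and his link has slack $\epsilon$. By \eqref{EQu}, his utility changes by
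\[
v(1-\epsilon)-v(1)+\epsilon+\frac{\eta^2\epsilon^2}{4}=\big(2v''(1)+\eta^2\big)\frac{\epsilon^2}{4}+o(\epsilon^2).
\]
So there is no NE if $\eta^2>-2v''(1)$. For (a), take $v'(z)=\exp(-(z-1)^3)$, which is positive and strictly decreasing and has $v''(1)=0$. For (b), take $v'(z)=\exp(-\eta^2(z-1)/4)$.
\end{proof}

A single $\eta$ does suffice for suitably bounded classes of valuations on a fixed network. Suppose the hypotheses of Theorem \ref{thmain}(b) hold throughout the class, with $\kappa$ and $m$ bounded away from zero and the $v_i'(0)$ bounded above. Since $B\le M\sum_iv_i'(0)$, the threshold \eqref{EQeta} is then bounded away from zero.

\end{document}
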